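# Exact Classical-Quantum Coordination: Entangled Decoders and the Limits of the Single-Letter Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-node classical-quantum coordination with fixed-length classical messages and unlimited common randomness. When the error is only required to vanish, the optimal rate is the single-letter quantity $\min I(X;U)$, and it is attained by a decoder that prepares product states. We construct examples, of growing alphabet size and dimension, that limit how far this result can be strengthened.

First, for an explicit family of states, we determine the zero-error rates of separable and of unrestricted decoders up to an additive constant. Second, we give states for which a decoder that entangles pairs of its outputs achieves zero error at rate $o(1)$, while separable decoders need rate $(\frac12+o(1))\log|\mathcal X|$. For the same states, separable decoders need an unbounded rate to reach any fixed positive error exponent. Finally, for every fixed order $\alpha>1$, the Rényi version of the single-letter formula equals $(1-o(1))\log|\mathcal X|$ on these states, while its regularization tends to zero. Asymptotically, this is the largest possible failure of additivity.

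## I. Introduction

Many network tasks call for correlated actions at distant nodes, and the cost of such a task is the communication needed to create the correlation. Cuff, Permuter and Cover [2] developed this viewpoint for classical networks. Cuff [3] found the tradeoff between communication and common randomness (CR) for two nodes. Quantum versions are surveyed in [4].

Nator and Pereg [1] studied coordination over classical links with quantum outputs. In their two-node network, Alice observes an i.i.d. sequence $x^n$, and Bob must prepare $\omega^{x_1}\otimes\cdots\otimes\omega^{x_n}$ with vanishing error. With unlimited CR, the optimal rate is $\min I(X;U)$, over classical variables $U$ that make $X$ and $B$ conditionally independent. Related formulas appear in the work of Hayashi [5] and of George, Hsieh and Chitambar [6]. The decoder in [1] prepares only product states, whereas the converse allows arbitrary states. Entanglement across Bob's outputs therefore does not affect the capacity.

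In neighboring models, the error requirement can be strengthened by passing to Rényi quantities. Cubitt, Leung, Matthews and Winter [7] showed that exact simulation of a classical channel with CR costs its mutual information of order infinity. For worst-case inputs, the error exponents have single-letter Rényi formulas, both for classical channels [8] and for classical-quantum (c-q) channels with entanglement assistance [9]. Exact simulation with non-signalling assistance also has an additive cost [10]. It is thus natural to expect that the theorem in [1] extends to zero error, with $I(X;U)$ replaced by $I_\infty(X;U)$ and with the same type of decoder.

In this paper, we show that both expectations fail. Our first family of states is explicit, and we find matching upper and lower bounds on its zero-error rates. For our second family, three natural quantities separate:

| Quantity | Value |
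|---|---|
| Single-letter formula $\inf I_\alpha(X;U)$, fixed $\alpha\in(1,\infty]$ | $(1-o(1))\log\lvert\mathcal X\rvert$ |
| Zero-error rate, separable decoders | $(\frac12+o(1))\log\lvert\mathcal X\rvert$ |
| Zero-error rate, unrestricted decoders | $o(1)$ |

All three lie in $[0,\log|\mathcal X|]$ for every state. Hence the gap between the first and last is asymptotically optimal, and the advantage of entangled decoders is optimal within a factor of two. No entanglement is shared between the nodes, and the state that Bob must produce is a product state. He benefits from writing it as a mixture of entangled states.

Non-additivity under stricter error criteria is known for other tasks. Yue and Chitambar [11] showed it for the zero-error entanglement cost. Cheng and Berta [12] found superadditive Rényi information in entanglement-assisted communication, where the capacity itself is additive. We are not aware of an earlier separation between separable and entangled decoders for coordination over a classical link.

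Our examples use anticommuting observables. The two-site building block uses the states of Tsirelson's construction [13]. It is a state-preparation counterpart of the fermionic joint measurements of McNulty, Calegari and Oszmaniec [14]. We turn it into an exact code by truncating an erasure scheme and restoring each lost correlation inside a maximally mixed component, in the spirit of the separable-ball argument of [15]. The converse needs a bound on sums of squared Majorana correlations. For fixed degree, bounds of the right order are known [16]–[18]. We need one that is uniform in the degree, and we derive it from the two-copy operators used by Bravyi [19].

## II. Problem Definitions

Logarithms are base two, $[n]=\{1,\dots,n\}$, and $\|v\|$ is the Euclidean norm of a vector or tensor. A c-q state is written as
$$\omega_{XB}=\sum_{x\in\mathcal X}p_X(x)\,|x\rangle\langle x|\otimes\omega_B^x ,$$
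where $p_X$ has full support. Throughout, $N=\log|\mathcal X|$. We call Bob's output systems $B_1,\dots,B_n$ *sites*.

### A. Two-Node Network

An $(M,n)$ code consists of a CR element $J$, an encoding channel $F(i|x^n,j)$ with $i\in[M]$, and decoder states $\rho^{(i,j)}$ on $B^n$. The element $J$ is uniform on a finite set of any size and is independent of $X^n\sim p_X^n$. Given $x^n$, Bob's output is
$$\widehat\rho^{\,x^n}=\mathbb E_J\sum_{i\in[M]}F(i|x^n,J)\,\rho^{(i,J)} .$$
The error is $\|\widehat\rho_{X^nB^n}-\omega_{XB}^{\otimes n}\|_1$, where $\widehat\rho_{X^nB^n}$ is the resulting joint state. The decoder is *separable* if every $\rho^{(i,j)}$ is a mixture of states of the form $\rho_1\otimes\cdots\otimes\rho_n$.

**Definition 1.** Let $E\in(0,\infty]$. A rate $R\ge0$ is $E$-achievable if, for all sufficiently large $n$, some $(M,n)$ code has $M\le2^{nR}$ and error at most $2^{-nE}$. For $E=\infty$, the error must be zero. The infimum of the $E$-achievable rates is denoted by $\mathsf C_E(\omega)$, and by $\mathsf C_E^{\rm sep}(\omega)$ when only separable decoders are allowed. For $E=\infty$ we write $\mathsf C_{\rm ex}(\omega)$ and $\mathsf C_{\rm ex}^{\rm sep}(\omega)$.

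Messages have fixed length, as in [1] and [7]. Exact synthesis under an expected-length constraint [20] is a different problem.

### B. Single-Letter Expressions

Let $\mathscr S(\omega)$ be the set of states
$$\sigma_{XUB}=\sum_{x,u}p_{XU}(x,u)\,|x\rangle\langle x|\otimes|u\rangle\langle u|\otimes\theta_B^u$$
with $U$ finite and $\sigma_{XB}=\omega_{XB}$. By [1], the optimal rate for vanishing error is
$$\mathsf C(\omega)=\min_{\mathscr S(\omega)}I(X;U), \tag{1}$$
and separable decoders achieve it.

For $\alpha\in(1,\infty]$, let $I_\alpha(X;U)=\min_{q_U}D_\alpha(p_{XU}\|p_X\times q_U)$ be Sibson's mutual information. It is nondecreasing in $\alpha$, and $I_\infty(X;U)=\log\sum_u\max_xp_{U|X}(u|x)$. Define
$$\mathsf K_\alpha(\omega)=\inf_{\mathscr S(\omega)}I_\alpha(X;U),\qquad \mathsf K_\alpha^{\rm reg}(\omega)=\lim_{n\to\infty}\tfrac1n\mathsf K_\alpha(\omega^{\otimes n}).$$
The limit exists by subadditivity. Taking $U=X$ shows that $\mathsf K_\alpha(\omega)\le N$. A zero-error code gives an element of $\mathscr S(\omega^{\otimes n})$ with $U=(I,J)$ and $I_\infty(X^n;U)\le\log M$, where $I$ is the message. Thus,
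$$\mathsf K_\alpha^{\rm reg}(\omega)\le\mathsf C_{\rm ex}(\omega). \tag{2}$$

### C. Target States

Let $m=2^\ell$ with $\ell\ge1$, and let $d=2^{m/2}$. Fix pairwise anticommuting Hermitian unitaries $\gamma_0,\gamma_1,\dots,\gamma_m$ on $\mathbb C^d$, such as the Jordan–Wigner Pauli strings on $m/2$ qubits. For $v\in\mathbb R^m$, put $\Gamma(v)=\sum_{a=1}^mv_a\gamma_a$. Then
$$\Gamma(v)\Gamma(v')+\Gamma(v')\Gamma(v)=2\langle v,v'\rangle\mathbb 1,\qquad \gamma_0\Gamma(v)\gamma_0=-\Gamma(v).$$

Given unit vectors $(v_x)_{x\in\mathcal X}$, called *signals*, and an integer $1/\epsilon\ge2$, we take $X$ uniform and
$$\omega^x=\frac{\mathbb 1+\epsilon\,\Gamma_x}{d},\qquad \Gamma_x=\Gamma(v_x). \tag{3}$$
The state $\omega^x$ is a mixture of $(\mathbb 1+\Gamma_x)/d$, with weight $\epsilon$, and $\mathbb 1/d$. In (1), we may therefore let $U$ equal $X$ with probability $\epsilon$ and an erasure symbol otherwise. This gives
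$$\mathsf C(\omega)\le\epsilon N. \tag{4}$$

## III. Results

### A. Orthogonal Signals

Let $\mathcal X=[m]$ and let $v_x=e_x$ be the standard basis vectors. Then $\omega^x=(\mathbb 1+\epsilon\gamma_x)/d$ and $N=\ell$.

**Theorem 1.** *Fix $s\in(0,\frac12)$ with $s\neq\frac14$, and let $\epsilon=2^{-\lceil s\ell\rceil}$. As $\ell\to\infty$, the states above satisfy $\mathsf C(\omega)\to0$,*
$$\mathsf C_{\rm ex}^{\rm sep}(\omega)=(1-2s)N+O(1),$$
*and*
$$\mathsf C_{\rm ex}(\omega)=\begin{cases}(\frac12-2s)N+O(1), & s<\frac14,\\[2pt] o(1), & s>\frac14.\end{cases}$$
*The implied constants depend only on $s$.*

The proof is given in Section V.

**Remark 1.** We have $\omega^x\le(1+\epsilon)\mathbb 1/d$ for all $x$. Commuting states with this property can be simulated exactly at any rate above $\log(1+\epsilon)$ [7]. For $s<\frac14$, Theorem 1 shows that the zero-error rate is unbounded for all decoders, although both $\log(1+\epsilon)$ and the capacity (1) tend to zero.

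### B. Overcomplete Signals

We now take many more signals than dimensions.

**Theorem 2.** *Let $|\mathcal X|=2^{\ell^2}$, so that $N=\ell^2$, and let $1/\epsilon=\lceil\ell^3m^{1/4}\rceil$. For all sufficiently large $\ell$, there exist signals such that the state (3) has the following properties.*

1. *With unrestricted decoders,*
$$\mathsf C_{\rm ex}(\omega)\le 16/\sqrt N .$$

2. *With separable decoders,*
$$\mathsf C_{\rm ex}^{\rm sep}(\omega)=\tfrac12N+O(\sqrt N\log N).$$
*Moreover, $\mathsf C_E^{\rm sep}(\omega)\ge(2-o(1))E\sqrt N$ for every fixed $E\in(0,\infty)$.*

3. *For every $\alpha\in(1,\infty]$, with $\frac{\alpha}{\alpha-1}$ read as $1$ at $\alpha=\infty$,*
$$N-\frac{2\alpha}{\alpha-1}\sqrt N\le\mathsf K_\alpha(\omega)\le N .$$

The proof is given in Section VI. The second statement in Part 2 shows that the advantage of entangled decoders appears as soon as any fixed exponential decay of the error is required.

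**Corollary 3.** *For every fixed $\alpha\in(1,\infty]$, the states of Theorem 2 satisfy*
$$\mathsf K_\alpha(\omega)=(1-o(1))N,\qquad \mathsf K_\alpha^{\rm reg}(\omega)\to0 .$$
*Furthermore, $\frac1n\mathsf K_\alpha(\omega^{\otimes n})\to\infty$ whenever $n=o(N)$.*

*Proof.* The first statement follows from Parts 1 and 3 and (2). For the second, restrict an element of $\mathscr S(\omega^{\otimes n})$ to $X_1UB_1$. The result lies in $\mathscr S(\omega)$, so data processing gives $\mathsf K_\alpha(\omega^{\otimes n})\ge\mathsf K_\alpha(\omega)$. ∎

In particular, no fixed number of letters approximates the regularized formula within an additive constant.

**Remark 2.** The lower bounds hold with any amount of CR. The codes that achieve the upper bounds use CR at a finite rate, and each of their decoder states is a tensor product of one-site and two-site states.

## IV. General Analysis

This section applies to every state of the form (3). For $S\subseteq[n]$ and a given $x^n$, let $\Gamma_S$ act as $\Gamma_{x_k}$ on each site $k\in S$ and as the identity elsewhere. Under the target state, $\Gamma_S$ has expectation $\epsilon^{|S|}$.

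The idea is as follows. With a single sign bit from Alice, product states can create a correlation of about $m^{-|S|/2}$ on $S$. Entangled pairs can create about $m^{-|S|/4}$. The separation arises when $\epsilon$ lies between $m^{-1/2}$ and $m^{-1/4}$.

### A. Achievability proof

**Definition 2.** A *gadget* on $k$ sites, with $L$ messages and gain $\beta>0$, consists of a seed $Z$ that is uniform on a finite set, a map $g:\mathcal X^k\to[L]$, states $\theta_{z,i}$ on $B^k$, and weights $f(z,x^k)\in[-1,1]$. For every $x^k$, these must satisfy
$$\mathbb E\,\theta_{Z,g(x^k)}=\frac{\mathbb 1}{d^k},\qquad \mathbb E\big[f(Z,x^k)\,\theta_{Z,g(x^k)}\big]=\beta\,\frac{\Gamma_{x_1}\otimes\cdots\otimes\Gamma_{x_k}}{d^k}. \tag{5}$$

The tensor product of gadgets with independent seeds is a gadget. The weights, the numbers of messages and the gains multiply. The gain can also be reduced by scaling $f$.

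**Lemma 4.** *The following gadgets exist.*

| Gadget | Signals | Sites | Messages | Gain |
|---|---|---|---|---|
| G1 | arbitrary | 1 | $\lvert\mathcal X\rvert$ | $1$ |
| G2 | $v_x=e_x$, or all $v_x\in\{\pm m^{-1/2}\}^m$ | 1 | $1$ | $1/\sqrt m$ |
| G3 | arbitrary | 2 | $1$ | $1/(4\sqrt m)$ |
| G4 | $v_x=e_x$ | 2 | $m$ | $1$ |

*Proof.* **G1.** Take $Z\in\{\pm1\}$, $g(x)=x$, $\theta=(\mathbb 1+Z\Gamma_x)/d$ and $f=Z$.

**G2.** If $v_x=e_x$, take $Z\in\{\pm1\}^m$, $\theta=(\mathbb 1+\Gamma(Z)/\sqrt m)/d$ and $f=Z_x$. In the other case, take $Z=(a,z)\in[m]\times\{\pm1\}$, $\theta=(\mathbb 1+z\gamma_a)/d$ and $f=z\sqrt m\,v_{x,a}$.

**G3.** For an $m\times m$ orthogonal matrix $O$ and an orthonormal basis $(u_a)$ of $\mathbb R^m$, put
$$P_a=\Gamma(u_a)\otimes\Gamma(Ou_a),\qquad \theta_O=\frac1{d^2}\prod_{a=1}^m(\mathbb 1+P_a). \tag{6}$$
The $P_a$ are commuting Hermitian unitaries. A nonempty product of distinct $\Gamma(u_a)$ is traceless: it anticommutes with one of its factors if its length is even, and with $\gamma_0$ if its length is odd. Hence $\theta_O$ is a state.

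Since $d^2=2^m$, the state $\theta_O$ is the spectral projector of $\sum_aP_a$ for the eigenvalue $m$. By bilinearity, this sum does not depend on the basis $(u_a)$. Therefore, neither does $\theta_O$.

First let $O$ be Haar distributed. Given $x,x'$, set $f(O)=\operatorname{sgn}\langle v_{x'},Ov_x\rangle$, and use a basis with $u_1=v_x$ in (6). Changing the signs of any of $Ou_2,\dots,Ou_m$ preserves both the Haar measure and $f$. Averaging over these sign changes removes all factors in (6) except the first. As $V=Ov_x$ is uniform on the unit sphere, we obtain
$$\mathbb E[f(O)\theta_O]=\frac1{d^2}\,\mathbb E\Big[\operatorname{sgn}\langle v_{x'},V\rangle\,\big(\mathbb 1+\Gamma_x\otimes\Gamma(V)\big)\Big]=\mathbb E|V_1|\cdot\frac{\Gamma_x\otimes\Gamma_{x'}}{d^2}. \tag{7}$$
We have $\mathbb EV_1^2=1/m$ and $\mathbb EV_1^4\le3/m^2$. Hölder's inequality then gives
$$\mathbb E|V_1|\ge\frac{(\mathbb EV_1^2)^{3/2}}{(\mathbb EV_1^4)^{1/2}}\ge\frac1{\sqrt{3m}} .$$

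It remains to replace $O$ by a finite uniform seed. Let $\mathcal V$ be the real span of the states $\theta_O$. The function $h(W)=\mathbb E|\mathrm{Tr}\,W\theta_O|$ is a norm on $\mathcal V$, because $\theta_O$ is continuous in $O$ and the Haar measure has full support.

Draw independent Haar matrices $O_1,O_2,\dots$. Let $h_k(W)$ be the average of $|\mathrm{Tr}\,W\theta_{O_iD}|$ over $i\in[k]$ and all diagonal sign matrices $D$. The $h_k$ are uniformly Lipschitz, and almost surely they converge to $h$ on a countable dense set. They therefore converge uniformly on the unit sphere of $\mathcal V$. Fix a realization and a $k$ with $h_k\ge h/2$.

Let $Z=(i,D)$ be uniform, and put $\theta_Z=\theta_{O_iD}$. Averaging (6) over $D$, with $u_a=e_a$, gives $\mathbb E\theta_Z=\mathbb 1/d^2$. The compact convex set
$$\big\{\mathbb E[f'(Z)\theta_Z]:|f'|\le1\big\}\subset\mathcal V$$
has support function $h_k$. Since $\mathrm{Tr}\big(W\,\mathbb E[f(O)\theta_O]\big)\le h(W)\le2h_k(W)$ for every $W\in\mathcal V$, this set contains one half of the operator (7), for each $x,x'$. This gives a gadget with gain at least $1/(2\sqrt{3m})\ge1/(4\sqrt m)$.

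**G4.** Take $g(x,x')=x'-x$, with indices in $[m]$ read modulo $m$. Let $Z\in\{\pm1\}^m$, $f=Z_x$, and
$$\theta_{Z,g}=\frac1{d^2}\prod_{a=1}^m\big(\mathbb 1+Z_a\,\gamma_a\otimes\gamma_{a+g}\big).$$
This is a state of the form (6), and expanding the product gives (5). ∎

The next proposition turns gadgets into exact codes.

**Proposition 5.** *Let $R\ge0$, $c_0\ge1$ and $4\epsilon\le b\le1$. Suppose that for every $k\geq1$ there is a $k$-site gadget with at most $c_02^{kR}$ messages and gain $\beta_k\ge b^k/c_0$. Then*
$$\mathsf C_{\rm ex}(\omega)\le\max\Big\{R,\ \frac{8\epsilon}{b}N\Big\}.$$
*If all gadget states are separable, the same bound holds for $\mathsf C_{\rm ex}^{\rm sep}(\omega)$.*

*Proof.* Fix a rational $\eta\in[2\epsilon/b,\frac12]$ and set $t=\lceil4\eta n+\log c_0\rceil$.

**Common randomness:** The nodes share two independent random subsets $T,S'\subseteq[n]$. Each site belongs to $T$ with probability $\epsilon$ and to $S'$ with probability $\eta$, independently of the other sites. They also share independent seeds for the gadgets. All probabilities are rational, so a finite uniform CR element suffices.

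For a given $x^n$, define the product state
$$\tau_T=\frac1{d^n}\prod_{k\in T}\big(\mathbb 1+\Gamma_{\{k\}}\big)=\frac1{d^n}\sum_{S\subseteq T}\Gamma_S .$$
By (3), the target state is $\mathbb E\tau_T$.

**Encoder and decoder:** There are three cases, and both nodes know which one occurs.

1. If $1\le|T|\le t$, Alice sends $x_T$, and Bob prepares $\tau_T$.
2. If $|T|>t$, or if $T=S'=\emptyset$, Bob prepares $\mathbb 1/d^n$.
3. If $T=\emptyset$ and $S'=S\ne\emptyset$, they use the $|S|$-site gadget on $S$. Alice sends $g(x_S)$ and a random sign with mean $\lambda_Sf(Z,x_S)$, where $\lambda_S\in[0,1]$ is specified below. Bob prepares $\theta_{Z,g(x_S)}$ on $S$ and the maximally mixed state elsewhere. If the sign is negative, he conjugates the first site of $S$ by $\gamma_0$.

At most $\max\{2^{Nt},\,2c_02^{nR}\}$ messages are needed.

**Error analysis:** Let $\mathcal F$ denote the conjugation in Case 3. It fixes the identity and maps $\Gamma_S$ to $-\Gamma_S$. Write $\theta$ for the gadget state together with the maximally mixed sites. By (5), the average output in Case 3, given $S$, is
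$$\mathbb E\Big[\frac{1+\lambda_Sf}{2}\,\theta+\frac{1-\lambda_Sf}{2}\,\mathcal F(\theta)\Big]=\frac{\mathbb 1+\lambda_S\beta_{|S|}\Gamma_S}{d^n}.$$
Put $a_S=\Pr(T\supseteq S,\ |T|>t)$ and $\pi_S=\Pr(S'=S)$. Summing over the three cases gives
$$\widehat\rho^{\,x^n}-\mathbb E\tau_T=\frac1{d^n}\sum_{S\ne\emptyset}\Big[(1-\epsilon)^n\pi_S\,\lambda_S\,\beta_{|S|}-a_S\Big]\Gamma_S .$$
The error is therefore zero for every $x^n$ if we choose
$$\lambda_S=\frac{a_S}{(1-\epsilon)^n\,\pi_S\,\beta_{|S|}} .$$

We must check that $\lambda_S\le1$. With $k=|S|$, we have $\pi_S\ge\eta^k(1-\eta)^n$ and
$$a_S\le2^{-t}\,\mathbb E\big[2^{|T|}1_{\{T\supseteq S\}}\big]\le2^{-t}(2\epsilon)^k(1+\epsilon)^n .$$
Since $2\epsilon\le\eta\le\frac12$,
$$\frac{1+\epsilon}{1-\epsilon}\le\frac1{1-2\epsilon}\le\frac1{1-\eta}\le2^{2\eta}.$$
It follows that
$$\lambda_S\le c_0\,2^{-t}\Big(\frac{2\epsilon}{\eta b}\Big)^k\Big(\frac{1+\epsilon}{(1-\epsilon)(1-\eta)}\Big)^n\le c_0\,2^{4\eta n-t}\le1 .$$

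Thus every rate above $\max\{R,4\eta N\}$ is achievable with zero error, and $\eta$ can be taken arbitrarily close to $2\epsilon/b$. If the gadget states are separable, then so are all decoder states. ∎

We only apply Proposition 5 to tensor products of G1–G4. Then $n$ seeds of each type suffice, so the CR rate is finite, as stated in Remark 2.

For example, use G3 on $\lfloor k/2\rfloor$ pairs of sites, and G1 on the remaining site if $k$ is odd. This gives $R=0$, $c_0=|\mathcal X|$ and $b=\frac12m^{-1/4}$. Hence, for arbitrary signals,
$$\mathsf C_{\rm ex}(\omega)\le16\,\epsilon\,m^{1/4}N\qquad\text{whenever }8\epsilon m^{1/4}\le1. \tag{8}$$

For separable decoders, suppose that G2 is available. Fix $\kappa\ge4$, and suppose that
$$\delta=1-\frac2\ell\log\frac1{\kappa\epsilon}$$
lies in $[0,1]$. Use G1 on $\lceil\delta k\rceil$ sites and G2 on the others. This gives $R=\delta N$, $c_0=|\mathcal X|$ and $b=m^{-(1-\delta)/2}=\kappa\epsilon$. Hence,
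$$\mathsf C_{\rm ex}^{\rm sep}(\omega)\le N\max\Big\{1-\frac2\ell\log\frac1{\kappa\epsilon},\ \frac8\kappa\Big\}. \tag{9}$$

### B. Converse proof

For a state $\rho$ on $w$ sites, define its correlation tensor $\mathbf c(\rho)\in(\mathbb R^m)^{\otimes w}$ by
$$\mathbf c(\rho)_{a_1\dots a_w}=\mathrm{Tr}\big[\rho\,(\gamma_{a_1}\otimes\cdots\otimes\gamma_{a_w})\big].$$

**Lemma 6.** *Every state on $w$ sites satisfies $\|\mathbf c(\rho)\|\le(em)^{w/4}$. If $\rho$ is separable, then $\|\mathbf c(\rho)\|\le1$.*

*Proof.* On one site, $r=\mathbf c(\rho)$ satisfies $\|r\|^2=\mathrm{Tr}[\rho\,\Gamma(r)]\le\|r\|$. The separable case follows by taking tensor products and convex combinations.

For the general case, let $\tilde\gamma_{k,a}=\gamma_a$ if $w-k$ is even, and $\tilde\gamma_{k,a}=\mathrm i\gamma_a\gamma_0$ if $w-k$ is odd. The $wm$ operators
$$\xi_{k,a}=\gamma_0^{\otimes(k-1)}\otimes\tilde\gamma_{k,a}\otimes\mathbb 1^{\otimes(w-k)},\qquad k\in[w],\ a\in[m],$$
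are pairwise anticommuting Hermitian unitaries. The product $\xi_{1,a_1}\cdots\xi_{w,a_w}$ acts on site $k$ as $\tilde\gamma_{k,a_k}\gamma_0^{w-k}$. It therefore equals $\gamma_{a_1}\otimes\cdots\otimes\gamma_{a_w}$ up to a phase.

For $D\subseteq[w]\times[m]$, let $\xi_D$ be the product of the corresponding operators in lexicographic order. Reversing the order gives $\xi_D^\dagger=(-1)^{|D|(|D|-1)/2}\xi_D$, so
$$(\mathrm{Tr}\,\rho\xi_D)^2=\mathrm i^{|D|(|D|-1)}\,|\mathrm{Tr}\,\rho\xi_D|^2 .$$

On two copies of the system, consider
$$Q=\prod_{k,a}\Big(\mathbb 1+\frac{\mathrm i}{\sqrt m}\,\xi_{k,a}\otimes\xi_{k,a}\Big).$$
Each factor has operator norm $\sqrt{1+1/m}$, so $Q$ has operator norm at most $e^{w/2}$. Expanding the product,
$$\mathrm{Tr}[(\rho\otimes\rho)Q]=\sum_D\mathrm i^{|D|^2}\,m^{-|D|/2}\,|\mathrm{Tr}\,\rho\xi_D|^2 .$$
Now $\mathrm i^{|D|^2}$ equals $1$ for even $|D|$ and $\mathrm i$ for odd $|D|$. The real and imaginary parts are thus sums of nonnegative terms, and each is at most $e^{w/2}$. In the part that matches the parity of $w$, keep only the sets $D=\{(1,a_1),\dots,(w,a_w)\}$. This gives $m^{-w/2}\|\mathbf c(\rho)\|^2\le e^{w/2}$. ∎

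**Proposition 7.** *Suppose that $q\ge2$ and $A>0$ satisfy*
$$\sum_{x\in\mathcal X}|\langle r,v_x\rangle|^q\le A\|r\|^q\qquad\text{for all }r\in\mathbb R^m. \tag{10}$$
*Let $\chi=1$ for separable decoders and $\chi=(em)^{1/4}$ for unrestricted decoders, and put*
$$\Lambda=N-\log A-q\log(\chi/\epsilon).$$
*For every $w\in[n]$, an $(M,n)$ code of the given class with error at most $\epsilon^w/2$ satisfies $\log M\ge w\Lambda-q$. Consequently, every $E$-achievable rate for that class is at least*
$$\Lambda\cdot\min\Big\{1,\ \frac{E}{\log(1/\epsilon)}\Big\}. \tag{11}$$

*Proof.* Write $v_{x^w}=v_{x_1}\otimes\cdots\otimes v_{x_w}$. We first recall the standard tensorization of (10):
$$\sum_{x^w}|\langle\mathbf c,v_{x^w}\rangle|^q\le A^w\|\mathbf c\|^q . \tag{12}$$
Write $\mathbf c=\sum_ae_a\otimes\mathbf c_a$, and let $y$ range over $\mathcal X^{w-1}$. Apply (10) to the first coordinate, and then Minkowski's inequality with exponent $q/2$. The left side of (12) is at most
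$$A\sum_y\Big(\sum_a\langle\mathbf c_a,v_y\rangle^2\Big)^{q/2}\le A\bigg(\sum_a\Big(\sum_y|\langle\mathbf c_a,v_y\rangle|^q\Big)^{2/q}\bigg)^{q/2}.$$
Induction on $w$ proves (12).

Let $\mathbf c^{i,j}$ be the correlation tensor of the first $w$ sites of $\rho^{(i,j)}$. By Lemma 6, $\|\mathbf c^{i,j}\|\le\chi^w$. The observable $\sum_{x^n}|x^n\rangle\langle x^n|\otimes\Gamma_{[w]}$ has operator norm one, and its expectation under $\omega^{\otimes n}$ is $\epsilon^w$. The error assumption thus implies
$$\mathbb E\langle\mathbf c^{I,J},v_{X^w}\rangle\ge\epsilon^w/2 .$$

We apply Jensen's inequality, and then bound the term of the transmitted message by the sum over all messages:
$$\Big(\frac{\epsilon^w}2\Big)^q\le\mathbb E\big|\langle\mathbf c^{I,J},v_{X^w}\rangle\big|^q\le\sum_{i\in[M]}\mathbb E\big|\langle\mathbf c^{i,J},v_{X^w}\rangle\big|^q\le M\big(2^{-N}A\chi^q\big)^w .$$
The last step uses (12) and the fact that $X^w$ is uniform and independent of $J$. Taking logarithms gives $\log M\ge w\Lambda-q$.

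For (11), take $w=n$ if $E=\infty$. Otherwise, take $w=\min\{n,\lfloor(nE-1)/\log(1/\epsilon)\rfloor\}$, so that $2^{-nE}\le\epsilon^w/2$. Divide by $n$ and let $n\to\infty$. ∎

## V. Orthogonal Signals Analysis

We prove Theorem 1. Here $N=\ell$ and $\log(1/\epsilon)=s\ell+O(1)$. By (4), $\mathsf C(\omega)\to0$.

### A. Achievability proof

For separable decoders, apply (9) with $\kappa=16/(1-2s)$. The first term of the maximum is $1-2s+O(1/\ell)$, which lies in $[0,1]$ for large $\ell$. The second term is $(1-2s)/2$. Hence $\mathsf C_{\rm ex}^{\rm sep}(\omega)\le(1-2s)\ell+O(1)$.

For unrestricted decoders and $s>\frac14$, inequality (8) gives
$$\mathsf C_{\rm ex}(\omega)\le16\,\ell\,2^{-(s-1/4)\ell}\to0 .$$

Now let $s<\frac14$, and put $\kappa=16/(\frac12-2s)$. Define $\delta$ by $\frac12m^{-(1-\delta)/4}=\kappa\epsilon$. Then $\delta=1-4s+O(1/\ell)$, which lies in $[0,1]$ for large $\ell$.

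Split $k$ sites into $\lfloor k/2\rfloor$ pairs and at most one single site. Use G4 on $\lceil\delta\lfloor k/2\rfloor\rceil$ of the pairs, G3 on the other pairs, and G1 on the single site. The resulting gadget has at most $m^2\,2^{k\delta\ell/2}$ messages. Its gain is at least
$$(4\sqrt m)^{-(1-\delta)k/2}\ge(\kappa\epsilon)^k .$$
Proposition 5, with $b=\kappa\epsilon$ and $c_0=m^2$, yields
$$\mathsf C_{\rm ex}(\omega)\le\max\Big\{\frac{\delta\ell}2,\ \frac{8\ell}\kappa\Big\}=\big(\tfrac12-2s\big)\ell+O(1).$$

### B. Converse proof

The signals form an orthonormal basis, so (10) holds with $q=2$ and $A=1$. Proposition 7 with $E=\infty$ gives
$$\mathsf C_{\rm ex}^{\rm sep}(\omega)\ge\log(m\epsilon^2)=(1-2s)\ell-O(1)$$
and
$$\mathsf C_{\rm ex}(\omega)\ge\log\big(\epsilon^2\sqrt{m/e}\big)=\big(\tfrac12-2s\big)\ell-O(1).$$
This completes the proof of Theorem 1. ∎

## VI. Overcomplete Signals Analysis

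We prove Theorem 2. Here $N=\ell^2$ and $\log(1/\epsilon)=\ell/4+O(\log\ell)$. The signals are chosen by a standard union bound, so that no direction is well aligned with many of them. Set
$$\mu=2\sqrt{N/m},\qquad \mathcal L(r)=\{x\in\mathcal X:|\langle r,v_x\rangle|>\mu\}.$$

**Lemma 8.** *If $N\ge4$, there exist signals $v_x\in\{\pm m^{-1/2}\}^m$ such that $|\mathcal L(r)|<m$ whenever $\|r\|\le1$.*

*Proof.* Choose all entries independently and uniformly. Fix $m$ distinct inputs and a sign $z_x$ for each of them. The coordinates $Y_a$ of $Y=\sum_xz_xv_x$ are independent normalized sums of random signs. Their even moments are at most those of a standard Gaussian, so $\mathbb Ee^{Y_a^2/4}\le\sqrt2$. By Markov's inequality,
$$\Pr\big(\|Y\|^2>4Nm\big)\le2^{m/2}e^{-Nm}.$$

There are at most $2^{(N+1)m}$ choices of inputs and signs, and $(N+\frac32)\ln2<N$ for $N\ge4$. Hence some realization has $\|Y\|\le2\sqrt{Nm}=m\mu$ for all choices.

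If $\mathcal L(r)$ contained $m$ inputs, the signs $z_x=\operatorname{sgn}\langle r,v_x\rangle$ would give $\|Y\|\ge\langle r,Y\rangle>m\mu$, a contradiction. ∎

Fix such signals, and let $\ell$ be large.

### A. Achievability proof

Since $\epsilon m^{1/4}\le\ell^{-3}$, inequality (8) gives $\mathsf C_{\rm ex}(\omega)\le16/\ell$. This is Part 1.

The gadget G2 is available for these signals. By (9) with $\kappa=32$,
$$\mathsf C_{\rm ex}^{\rm sep}(\omega)\le N\max\Big\{\frac12+O\Big(\frac{\log\ell}\ell\Big),\ \frac14\Big\}=\frac N2+O(\ell\log\ell).$$

### B. Converse proof

**Separable decoders:** Choose
$$q=\frac N{\log(1/\mu)}=2\ell+O(\log\ell),$$
so that $|\mathcal X|\mu^q=1$. For a unit vector $r$, the inputs in $\mathcal L(r)$ contribute at most $m-1$ to the sum in (10). The other inputs contribute at most $1$. Thus (10) holds with $A=m$, and for separable decoders
$$\Lambda=N-\ell-q\log(1/\epsilon)=\frac N2-O(\ell\log\ell).$$
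Taking $E=\infty$ in (11) matches the upper bound above. For fixed finite $E$ and large $\ell$, the bound (11) equals
$$\frac{E\Lambda}{\log(1/\epsilon)}=(2-o(1))E\ell .$$
This proves Part 2.

**Single-letter formula:** Consider any $\sigma_{XUB}\in\mathscr S(\omega)$, and put $r_u=\mathbf c(\theta^u)$. By Lemma 6, $\|r_u\|\le1$. Since $\sigma_{XB}=\omega_{XB}$,
$$\epsilon=\mathbb E\,\mathrm{Tr}[\omega^X\Gamma_X]=\mathbb E\langle r_U,v_X\rangle\le\mu+\Pr\big(X\in\mathcal L(r_U)\big).$$
For large $\ell$ we have $\mu\le\epsilon/2$. The event $\{X\in\mathcal L(r_U)\}$ then has probability at least $\epsilon/2$ under $p_{XU}$. By Lemma 8, its probability under any product $p_X\times q_U$ is at most $m2^{-N}$.

Apply data processing to the indicator of this event, and keep only the term of the event itself. This gives
$$D_\alpha(p_{XU}\|p_X\times q_U)\ge N-\ell-\frac\alpha{\alpha-1}\log\frac2\epsilon\ge N-\frac{2\alpha}{\alpha-1}\,\ell ,$$
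where we used $\log(2/\epsilon)\le\ell$ for large $\ell$. Taking the infimum over $q_U$ and $\sigma$ proves Part 3. ∎

## VII. Summary and Discussion

With unlimited CR and vanishing error, two-node c-q coordination has a single-letter capacity, and product decoders are optimal [1]. We have shown that the Rényi counterpart of the formula is maximally non-additive at every order above one. We have also shown that separable decoders can be worse than entangled ones by an unbounded amount, at zero error and at every fixed positive error exponent. The broadcast network of [1] contains the two-node network as the case of a trivial second receiver, so the same limits apply there.

Three questions remain open. First, the gap $\mathsf C_{\rm ex}^{\rm sep}-\mathsf C_{\rm ex}$ reaches $(\frac12-o(1))\log|\mathcal X|$ in our examples and never exceeds $\log|\mathcal X|$. We do not know whether the constant $\frac12$ can be improved. Second, our examples use $m/2$ qubits per letter, which is $|\mathcal X|/2$ in Theorem 1 and $|\mathcal X|^{o(1)}$ in Theorem 2. They do not determine the size of the gap in fixed dimension. Third, our results exclude the natural Rényi formula for $\mathsf C_{\rm ex}$ and all of its fixed-length multi-letter versions, but they do not exclude a single-letter characterization of a different kind.
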